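# The attainable order of linear combinations of products of generalized Bernstein operators, with an application to density estimation

Claude

*Autonomous unpublished manuscript*

Linear combinations of products of $r$ Bernstein type operators $B_{d_1n},\dots,B_{d_rn}$ are studied, each operator occurring at most once in each product. For Bernstein and Baskakov operators with constant coefficients, the known approximation order $n^{-r}$ is shown to be best possible. For Szász operators it is not: if $r\ge5$ is odd, suitable degrees give the order $n^{-m}$, $m=2^{(r-1)/2}+1$, on smooth functions of polynomial growth. The same order is reached by Bernstein and Baskakov operators once the coefficients are perturbed by $O(1/n)$. With bounded coefficients, no nondegenerate lattice distribution with sufficiently many moments allows an exponent above $2^r-1$, and for each $r$ some distribution attains this bound. For the three classical operators the results are applied to the pointwise mean square error of density estimators.

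## 0. Introduction and summary

Let $J$ be $\mathbf R$, $[0,\infty)$ or $[0,1]$. For $x\in J$, let $\{p_{jn}(x)\}$ be the law of a sum of $n$ iid integer valued variables with mean $x$. Gawronski and Stadtmüller [5] studied the generalized Bernstein operators

$$B_n(f;x):=\sum_j f\Big(\frac jn\Big)p_{jn}(x). \tag{0.1}$$

They compared two devices for improving the rate $1/n$, namely

$$L_{r,n}:=\sum_{i=1}^r a_{ri}B_{d_in}\qquad\text{and}\qquad D_{r,n}:=I-(I-B_n)^r. \tag{0.2}$$

The first goes back to Butzer [1] (see also [9]), the second to Micchelli [10] and Felbecker [4]. Both give the rate $n^{-r}$ for Bernstein polynomials. Theorem 1 of [5] establishes this rate for $D_{r,n}$ and general lattice distributions, under moment and smoothness conditions.

Later work describes the errors in (0.2) by moduli of smoothness ([3, Ch. 9]; [6]), and [3] admits bounded coefficients depending on $n$. In statistical terms the two devices are the jackknife and the iterated bootstrap, and [8] emphasizes that their biases have the same order. A modified iteration in [12] is exact on polynomials of degree $m$ after $m$ steps. In all these results the order grows linearly with the number of operators. (The quasi-interpolants surveyed in [11] use differential operators in addition to $B_n$.)

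We ask whether mixing the two devices can do better. Let $W_r$ be the set of nonempty words $w=(i_1,\dots,i_\nu)$ with distinct letters from $\{1,\dots,r\}$. Fix positive integers $d_1,\dots,d_r$, not necessarily distinct, and put

$$B_{w,n}:=B_{d_{i_1}n}\cdots B_{d_{i_\nu}n},\qquad T_n:=\sum_{w\in W_r}\gamma_w(n)B_{w,n}, \tag{0.3}$$

where the real coefficients $\gamma_w(n)$ are bounded in $n$. We call $T_n$ a *combination of rank* $r$. It has *order* $m$ if $T_n(f;x)-f(x)=O(n^{-m})$ for every $x\in J$ and every bounded, infinitely differentiable $f$. Both operators in (0.2) have rank $r$ and constant coefficients. We prove the following.

(i) For Bernstein and Baskakov operators, no combination of rank $r$ with constant coefficients has order $r+1$ (Theorem 1). Within this class the rate in [5] cannot be improved.

(ii) For Szász operators this barrier fails. With constant coefficients, rank $3$ gives order $4$, and rank $2s+1$ gives order $2^s+1$ for every $s\ge2$. The same holds for Bernstein and Baskakov operators with coefficients of the form $\gamma_w+O(1/n)$ (Theorems 2, 3).

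(iii) For a lattice distribution with sufficiently many moments and $\sigma^2\not\equiv0$, rank $r$ gives order at most $2^r-1$. For each $r$ there is a distribution attaining this order (Theorem 4).

(iv) For the three classical operators these orders carry over to density estimators, whose variance at interior points with $f(x)>0$ keeps the size $\sqrt n/N$ for sample size $N$ (Theorem 5).

Thus the least rank that yields order $m$ is exactly $m$ in situation (i). In the situations of (ii) it lies between $\log_2(m+1)$ and $2\log_2m+3$. We know of no earlier combination of these classical operators whose order exceeds its rank, and of no earlier form of (i) for mixed products.

The rank bounds the number of different operators and the depth of iteration. It does not measure arithmetic cost: a combination of order $m$ always contains at least $m$ products, and ours contain at most $1+m(m-1)/2$. We do not estimate the degrees $d_i$ or the constants in Theorem 3.

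The question is modelled on the order barriers for Runge–Kutta methods. The proof of (i) continues the eigenvalues of $B_n$ to "degree $-1$". The proof of (ii) uses limits of linear spans, a device familiar from border rank arguments in algebraic complexity.

## 1. Auxiliary results

Throughout, $\{p_{j1}(x)\}$ is a probability distribution on $\mathbf Z\cap J$ with mean $x$ and variance $\sigma^2(x)$, and each $p_{j1}$ is continuous. As in [5], condition $(M_k)$ means that $\sum_j|j-x|^kp_{j1}(x)$ converges uniformly on compact subsets of $J$. We write $D=d/dx$, $\Pi$ for the real polynomials, $\Pi_k$ for those of degree at most $k$, and $C_k(J)$ for the $k$ times continuously differentiable functions.

The *classical cases* are the Bernstein $(c=-1)$, Szász $(c=0)$ and Baskakov $(c=1)$ operators, for which $p_{jn}(x)$ equals

$$\binom nj x^j(1-x)^{n-j},\qquad e^{-nx}\frac{(nx)^j}{j!},\qquad \binom{n+j-1}{j}\frac{x^j}{(1+x)^{n+j}},$$

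respectively. Here $\sigma^2=x(1+cx)$. With $\tau:=1+2cx$ we have

$$(\sigma^2)'=\tau,\qquad \tau'=2c,\qquad \sigma^2p_{jn}'=(j-nx)p_{jn}. \tag{1.1}$$

The first lemma is standard (cf. [14]).

**Lemma 1.** *Let $P_n(\,\cdot\,;x)$ be integration with respect to a probability measure on $J$. Suppose that $P_n((\cdot-x)^{2k};x)=O(n^{-k})$ for every $k\in\mathbf N$, uniformly on compact sets. If $m\ge0$ and $f\in C_{2m}(J)$ has polynomial growth, then, uniformly on compact sets,*

$$P_n(f;x)=\sum_{l=0}^{2m}\frac{f^{(l)}(x)}{l!}P_n((\cdot-x)^l;x)+o(n^{-m}).$$

**Proof.** Choose $k>m$ with $f(y)=O(y^{2k})$ as $|y|\to\infty$. For $\varepsilon>0$ and $x$ in a compact set, the Taylor remainder is bounded by $\varepsilon(y-x)^{2m}+C_\varepsilon(y-x)^{2k}$ for all $y\in J$. Now apply $P_n$. ∎

Expansions of a single operator in powers of $1/n$ are well known (see [16] for a recent treatment). We need a form for products that displays the dependence on $c$. Pairs $(k,l)$ always range over the integers with $1\le k\le l/2$, and we put

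$$G_{kl}:=\sigma^{2k}\tau^{l-2k}D^l.$$

**Lemma 2.** *For $w\in W_r$ there are polynomials $\beta_{w,kl}(a,\eta)$ in $a=(a_1,\dots,a_r)$ and $\eta$, the same in all three classical cases, such that on $\Pi$*

$$B_{w,n}=I+\sum_{(k,l)}\beta_{w,kl}\Big(a,\frac cn\Big)\,n^{k-l}G_{kl},\qquad a_i=\frac1{d_i}. \tag{1.2}$$

**Proof.** Let $\mu_l(x):=B_n((\cdot-x)^l;x)$. Then $\mu_0=1$, $\mu_1=0$, and (1.1) gives

$$\mu_{l+1}=n^{-1}\sigma^2(\mu_l'+l\mu_{l-1}). \tag{1.3}$$

The functions $\psi_{kl}:=n^{k-l}\sigma^{2k}\tau^{l-2k}$ satisfy

$$n^{-1}\sigma^2\psi_{kl}'=k\psi_{k,l+1}+2(l-2k)\frac cn\,\psi_{k+1,l+1},\qquad n^{-1}\sigma^2\psi_{k,l-1}=\psi_{k+1,l+1}.$$

Since $\mu_2=\psi_{12}$, induction shows that $\mu_l=\sum_kb_{kl}(c/n)\psi_{kl}$ for $l\ge2$, with polynomials $b_{kl}$ independent of $c$. On $\Pi$ we have $B_n=\sum_l\mu_lD^l/l!$. Replacing $n$ by $n/a_i$ proves (1.2) for words with one letter.

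For longer words, expand $(\psi_{kl}D^l)(\psi_{k'l'}D^{l'})$ by Leibniz' rule. Each derivative falling on $\psi_{k'l'}$ replaces a factor $\sigma^2$ by $\tau$, or a factor $\tau$ by $2c$. If this happens $i$ and $j$ times, respectively, the resulting term is a multiple of

$$\Big(\frac cn\Big)^j\psi_{KL}D^L,\qquad K=k+k'-i,\quad L=l+l'-i-j, \tag{1.4}$$

with a factor independent of $c$ and $n$. In every term that occurs, $K\ge k$, $L\ge2K$ and $L\ge\max(l,l')$. Hence the form (1.2) is preserved under products, and each coefficient receives finitely many contributions. ∎

We say that $T_n$ has *property $(V_m)$* if there is a differential operator $R$ of order at most $2m$, with polynomial coefficients, such that

$$n^m(T_ng-g)\to Rg\quad\text{coefficientwise for every } g\in\Pi. \tag{$V_m$}$$

**Lemma 3.** *In the classical cases, $(V_m)$ implies that $n^m(T_nf-f)\to Rf$ uniformly on compact sets for every $f\in C_{2m}(J)$ of polynomial growth.*

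**Proof.** By (1.2), $B_{w,n}((\cdot-x)^l;x)=O(n^{-l/2})$, so Lemma 1 applies to each $B_{w,n}$. As the $\gamma_w(n)$ are bounded, we may replace $f$ by its Taylor polynomial $g_x$ of degree $2m$ at $x$. The coefficients of $g_x$ are locally bounded in $x$, and $Rg_x(x)=Rf(x)$. ∎

The last lemma is responsible for the doubling of the order in Section 3.

**Lemma 4.** *Let $q\ge3$ and $2\le l\le2q-1$. There are $g,h\in\operatorname{span}\{u^2,\dots,u^q\}$ such that*

$$g(u)e^u+h(e^u-1)=u^l+O(u^{2q}),\qquad u\to0.$$

**Proof.** Put $Q(z):=z(z-1)^{q+1}\prod_{i=2}^q(z-i)$, which has degree $2q+1$. The solutions of $Q(d/du)y=0$ have the basis

$$(e^u-1)^i\quad(0\le i\le q),\qquad u^ie^u\quad(1\le i\le q).$$

Let $\kappa(y)$ be the coefficient of $ue^u$ in this basis.

The sum $y_0(u)$ of all residues of $e^{uz}/Q(z)$ is a solution, and $y_0(u)=O(u^{2q})$. The residue at $z=1$ shows that $\kappa(y_0)$ is the coefficient of $t^{q-1}$ in

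$$\frac1{(1+t)\prod_{i=1}^{q-1}(t-i)}=\frac{(-1)^{q-1}}{(1-t^2)\prod_{i=2}^{q-1}(i-t)}.$$

Since $q\ge3$, the last product is nonempty. So, apart from the common sign, all Taylor coefficients are positive, and $\kappa(y_0)\ne0$.

By prescribing initial values we find a solution $y=u^l+O(u^{2q})$. After subtracting a multiple of $y_0$ we also have $\kappa(y)=0$. Then $y(0)=y'(0)=0$ forces the coefficients of $1$ and $e^u-1$ to vanish, so $y$ has the required form. ∎

## 2. Combinations with constant coefficients

We begin with statement (i) of the introduction.

**Theorem 1.** *Let $B_n$ be the Bernstein or the Baskakov operators, and let $T_n$ be a combination of rank $r$ with constant coefficients. Then $(V_m)$ holds for some $m$ with $0\le m\le r$ and some $R\ne0$. Consequently*

$$\lim_{n\to\infty}n^m\big(T_n(f;x)-f(x)\big)=Rf(x)$$

*for all $f\in C_{2m}(J)$ of polynomial growth, and $T_n$ does not have order $r+1$.*

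**Proof.** By Lemma 2, $T_n-I=\sum_{j\ge0}n^{-j}R_j$ on $\Pi$, where $R_j$ is independent of $n$ and has order at most $2j$. In view of Lemma 3, it suffices to exclude

$$R_0=R_1=\dots=R_r=0. \tag{2.1}$$

The $s$-th factorial moment of $\{p_{jn}(x)\}$ is $n(n+c)\cdots(n+(s-1)c)x^s$. Hence $B_n$ maps $\Pi_s$ into itself, and the coefficient of $x^s$ in $B_nx^s$ is $\lambda_s(c/n)$, where (cf. [2])

$$\lambda_s(y):=\prod_{i=0}^{s-1}(1+iy)=:\sum_{j\ge0}\ell_j(s)y^j.$$

The coefficient of $x^s$ in $(T_n-I)x^s$ is therefore $\Phi_s(c/n)$, with

$$\Phi_s(y):=\sum_{w\in W_r}\gamma_w\prod_{i\in w}\lambda_s(a_iy)-1,\qquad a_i=1/d_i.$$

Since $c\ne0$, assumption (2.1) implies

$$\Phi_s(y)\equiv0\pmod{y^{r+1}},\qquad s=0,1,2,\dots. \tag{2.2}$$

We have $\ell_0=1$ and, for $j\ge1$,

$$\ell_j(0)=0,\qquad \ell_j(s+1)=\ell_j(s)+s\,\ell_{j-1}(s).$$

So each $\ell_j$ is a polynomial in $s$, and the recursion holds identically in $s$. This is the usual continuation of the Stirling numbers [7, Ch. 6]. It defines $\lambda_s$ and $\Phi_s$ as formal power series in $y$ for all real $s$. Their coefficients are polynomials in $s$, so (2.2) holds for all real $s$.

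At $s=-1$ the recursion gives $\ell_j(-1)=\ell_{j-1}(-1)$, that is, $\lambda_{-1}(y)=1/(1-y)$. Hence

$$\Phi_{-1}(y)\prod_{i=1}^r(1-a_iy)=\sum_{w\in W_r}\gamma_w\prod_{i\notin w}(1-a_iy)-\prod_{i=1}^r(1-a_iy).$$

Every $w$ is nonempty, so the right hand side is a polynomial of degree exactly $r$. By (2.2) it is divisible by $y^{r+1}$, a contradiction. ∎

**Remark.** Theorem 1 covers every procedure that makes $r$ applications of Bernstein operators $B_{d_in}$, each to a fixed linear combination of $f$ and earlier results, and returns a fixed linear combination of the results. Since the $d_i$ may coincide, it also shows that $s$ operators, each used at most $k$ times per product, give order at most $ks$. This order is attained by $I-(I-L_{s,n})^k$.

## 3. Combinations of exponential order

The preceding proof needs both $c\ne0$ and constant coefficients. An explicit example shows that neither assumption can be dropped.

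**Theorem 2.** *In the classical cases put $X_1:=B_{6n}$, $X_2:=B_{3n}$, $X_3:=B_{2n}$ and*

$$S_n:=7X_1-17X_2+10X_3+8X_1X_2-7X_1X_3-X_2X_3+X_1X_2X_3.$$

*Then the combination of rank $3$*

$$T_n:=\frac{6n\,S_n+c\,(X_2+X_3-X_2X_3)}{6n+c}$$

*has property $(V_4)$, and hence order $4$.*

**Proof.** On $\Pi$ write $B_n=I+\sum_{j\ge1}n^{-j}A_j$, where $A_j$ has order at most $2j$. From (1.3),

$$A_1=\tfrac12\sigma^2D^2,\qquad A_2=\tfrac16\sigma^2\tau D^3+\tfrac18\sigma^4D^4, \tag{3.1}$$

$$A_3=\tfrac1{24}\sigma^2(\tau^2+2c\sigma^2)D^4+\tfrac1{12}\sigma^4\tau D^5+\tfrac1{48}\sigma^6D^6.$$

Leibniz' rule gives

$$A_1^2=\tfrac14\sigma^4D^4+\tfrac12\sigma^2\tau D^3+cA_1,\qquad A_1\big(\tfrac18\sigma^4D^4\big)=3A_3. \tag{3.2}$$

Thus $3A_2-A_1^2=\frac18\sigma^4D^4-cA_1$, and multiplication by $A_1$ from the left yields

$$3A_3-3A_1A_2+A_1^3=cA_1^2.$$

Put $h:=1/(6n)$ and $Y_i:=X_i-I=\sum_j(ih)^jA_j$. Then

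$$\begin{aligned}I-S_n&=-9Y_1+9Y_2-3Y_3+Y_1(6Y_3-9Y_2)-Y_1Y_2Y_3\\&=h^3(-18A_3+18A_1A_2-6A_1^3)+O(h^4)\\&=-6ch^3A_1^2+O(h^4).\end{aligned}$$

Since $Y_2Y_3=6h^2A_1^2+O(h^3)$, we obtain

$$(1+ch)(I-T_n)=I-S_n+ch\,Y_2Y_3=O(h^4).$$

The coefficient of $h^4$ is a differential operator of order at most $8$, so $(V_4)$ holds. ∎

For larger ranks the gain is exponential.

**Theorem 3.** *Let $s\ge2$, $r=2s+1$ and $m=2^s+1$. There are positive integers $d_1,\dots,d_r$, all dividing $d_1$, and rational functions $\theta_w$, regular at $0$, with the following property. In each classical case the combination*

$$T_n:=\sum_{w\in W_r}\theta_w\Big(\frac cn\Big)B_{w,n},$$

*defined for large $n$, reproduces $\Pi_m$ and satisfies $(V_m)$. In particular,*

$$T_n(f;x)-f(x)=O(n^{-m})$$

*uniformly on compact sets for every $f\in C_{2m}(J)$ of polynomial growth. At most $1+m(m-1)/2$ of the $\theta_w$ are nonzero.*

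For Szász operators the coefficients are constant. In all three cases $f$ is needed only on the single grid $\{j/(d_1n)\}$. This is the feature for which $D_{r,n}$ is preferred to $L_{r,n}$ in [5].

**Proof.** Steps 1–3 concern the case $c=0$, in which $G_{kl}=x^kD^l$.

*Step 1. A finite dimensional algebra.* Call $l-k$ the *weight* and $l-2k$ the *defect* of $x^kD^l$. By (1.4), weights add under multiplication, and

$$x^kD^l\cdot x^{k'}D^{l'}=x^{k+k'}D^{l+l'}+\text{terms of larger defect}. \tag{3.3}$$

Let $\mathcal A$ be the algebra of series in $I$ and the $x^kD^l$, taken modulo terms of weight at least $m$. It has dimension $1+m(m-1)/2$. Fix any norm on $\mathcal A$.

For real $\delta$ put $X(\delta):=I+\sum_j\delta^jA_j$. Here $A_j$ is homogeneous of weight $j$, and $X(1/n)=B_n$. Letting operators act on the coefficients of formal power series in $u$, we have

$$X(\delta)e^{ux}=e^{x\varphi(u)},\qquad \varphi(u):=\frac{e^{\delta u}-1}{\delta}. \tag{3.4}$$

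Indeed, for $\delta=1/n$ this is the moment generating function of the Poisson law, and the coefficient of each power of $u$ is a polynomial in $\delta$ on both sides.

For $a\in\mathbf R^\rho$ and $w=(i_1,\dots,i_\nu)\in W_\rho$ put

$$X_w(a):=X(a_{i_1})\cdots X(a_{i_\nu}),\qquad V(a):=\operatorname{span}\{X_w(a):w\in W_\rho\}\subseteq\mathcal A.$$

We shall find $a\in\mathbf R^{2s+1}$ with $V(a)=\mathcal A$.

*Step 2. Approximation of the operators $xD^l$.* Consider the following statement.

$H(q,\rho)$: for every $\varepsilon>0$ there is $a\in\mathbf R^\rho$ such that each of $xD^2,\dots,xD^q$ has distance less than $\varepsilon$ from $\mathbf RI+V(a)$.

Let $H^*(q,\rho)$ be the stronger statement with $V(a)$ in place of $\mathbf RI+V(a)$.

First, $H(3,2)$ holds. With $Y_i:=X(i\delta)-I$ and $\delta\to0$ we have

$$\frac{Y_1}{\delta}\to A_1,\qquad \frac{Y_2-2Y_1}{2\delta^2}\to A_2,\qquad \frac{Y_1Y_2}{2\delta^2}\to A_1^2,$$

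while $xD^2=2A_1$ and $xD^3=6(A_1^2-2A_2)$ by (3.1) and (3.2).

Next we show that, for $q\ge3$,

$$H(q,\rho)\ \Longrightarrow\ H^*(2q-1,\rho+1). \tag{3.5}$$

For power series $g,h$ divisible by $u^2$, formula (3.4) and its derivative with respect to $u$ give

$$X(\delta)\,xg(D)\,e^{ux}=xg(u)e^{\delta u}e^{x\varphi(u)},\qquad xh(D)\,X(\delta)\,e^{ux}=xh(\varphi(u))e^{x\varphi(u)}.$$

Given $2\le l\le2q-1$, take $g,h$ from Lemma 4 and put

$$y(u):=g(u)+e^{-u}h(e^u-1)=u^l+O(u^{l+1}).$$

Write $g_\delta(u):=\delta^{-l}g(\delta u)$, and define $h_\delta$ and $y_\delta$ in the same way. The two formulae above show that

$$X(\delta)\,xg_\delta(D)+xh_\delta(D)\,X(\delta)=X(\delta)\,xy_\delta(D). \tag{3.6}$$

As $\delta\to0$, the right hand side tends to $xD^l$ in $\mathcal A$. Fix $\delta>0$ so small that the error is below $\varepsilon/2$ for all these $l$.

The operators $xg_\delta(D)$ and $xh_\delta(D)$ lie in the span of $xD^2,\dots,xD^q$. By $H(q,\rho)$ we can choose $a\in\mathbf R^\rho$ and replace them by elements of $\mathbf RI+V(a)$, changing the left hand side of (3.6) by less than $\varepsilon/2$ for each $l$. Every resulting product contains the new factor $X(\delta)$ exactly once. So the new left hand side belongs to $V(a,\delta)$, and (3.5) is proved.

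Each use of (3.5) doubles $q-1$. Applying it $s-1\ge1$ times to $H(3,2)$ gives $H^*(m,s+1)$.

*Step 3. The remaining basis elements.* By (3.4), the part of defect $0$ of $X(t)$ is

$$\sum_{k\ge0}\frac{(t/2)^k}{k!}\,x^kD^{2k}. \tag{3.7}$$

By (3.3), the same is true of any product of factors $X(b_i)$ with $\sum b_i=t$.

Take $b:=(1,2,\dots,2^{s-1})$. The subsets of its entries, including the empty one, have the sums $t=0,1,\dots,m-2$. Inverting a Vandermonde matrix in (3.7), we obtain for each $0\le k\le m-2$ an element $U_k\in\mathbf RI+V(b)$ with

$$U_k=x^kD^{2k}+(\text{terms of positive defect})+(\text{terms of weight } m-1).$$

Hence in $\mathcal A$, for $e\ge0$,

$$xD^{2+e}\,U_k=x^{k+1}D^{2k+2+e}+\text{terms of defect}>e.$$

For $k+e\le m-2$ the leading terms run through all basis monomials of $\mathcal A$ other than $I$. By triangularity in $e$, these products together with $X(1)\in V(b)$ form a basis of $\mathcal A$.

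A basis remains a basis under small perturbations. By $H^*(m,s+1)$ we may therefore replace the factors $xD^{2+e}$ by elements of $V(a')$, for a suitable $a'\in\mathbf R^{s+1}$. The perturbed basis lies in $V(a',b)$. Thus $V(a',b)=\mathcal A$, and $(a',b)\in\mathbf R^{2s+1}$.

*Step 4. Integer degrees and all values of $c$.* The coefficient of $x^kD^l$ in $X_w(a)$ is $\beta_{w,kl}(a,0)$, because both are polynomials in $a$ and they agree whenever all $1/a_i$ are positive integers. This polynomial is homogeneous of degree $l-k$. Consider the linear system

$$\sum_w\theta_w=1,\qquad \sum_w\theta_w\,\beta_{w,kl}(a,\eta)=0\quad(l-k<m). \tag{3.8}$$

By Step 3, at $\eta=0$ some minor $\Delta(a)$ of size $\dim\mathcal A$ is a nonzero homogeneous polynomial. So there are positive integers $\nu_2,\dots,\nu_r$ with $\Delta(1,\nu_2,\dots,\nu_r)\ne0$. Put $d_1:=\nu_2\cdots\nu_r$ and $d_i:=d_1/\nu_i$ for $i\ge2$. For $a_i=1/d_i$, homogeneity gives $\Delta(a)\ne0$.

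Set $\theta_w=0$ for the words outside this minor. Cramer's rule then solves (3.8) by rational functions $\theta_w(\eta)$ that are regular at $0$. The $\beta_{w,kl}$ do not depend on $c$, so Lemma 2 gives in all three cases

$$T_n=I+\sum_{l-k\ge m}e_{kl}\Big(\frac cn\Big)n^{k-l}G_{kl}\quad\text{on }\Pi,$$

with rational functions $e_{kl}$ regular at $0$. Every term of the sum has $l\ge m+1$, so $\Pi_m$ is reproduced. Property $(V_m)$ holds with $R=\sum_{l-k=m}e_{kl}(0)G_{kl}$, and Lemma 3 completes the proof. ∎

## 4. General lattice distributions

We now determine how much can be gained when the lattice distribution may be chosen as well.

**Theorem 4.** *Let $r\in\mathbf N$ and $M:=2^r-1$.*

(i) *Suppose that $(M_{2M+1})$ holds and $\sigma^2(x)>0$. For every combination $T_n$ of rank $r$ there is a bounded, infinitely differentiable $f$ with*

$$\limsup_{n\to\infty}n^M|T_n(f;x)-f(x)|>0.$$

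(ii) *For $J=\mathbf R$ there is a lattice distribution of span $1$ and constant variance $\sigma^2$, satisfying all $(M_k)$, and a combination of rank $r$ with constant coefficients, such that*

$$\lim_{n\to\infty}n^M\big(T_n(f;x)-f(x)\big)=\Big(\frac{\sigma^2}{2^r}\Big)^Mf^{(2M)}(x)$$

*uniformly on compact sets for every $f\in C_{2M}(\mathbf R)$ of polynomial growth.*

**Proof.** Let $Z$ be a standard normal variable.

(i) Since $\sigma^2(x)>0$, the point $x$ is interior to $J$. Take a smooth $\chi$ that equals $1$ near $x$ and vanishes outside $[x-1,x+1]$. For $0\le k\le M$ put $f_k(y):=(y-x)^{2k}\chi(y)$.

Fix $k$. We say that a sequence of functions $g_n$ on $J$ has *profile* $g$ if

$$|g_n(y)|\le C\min\{n^k,(1+\sqrt n|y-x|)^{2k}\}, \tag{4.1}$$

$$g_n(x+u_n/\sqrt n)\to g(u)\quad\text{whenever } u_n\to u. \tag{4.2}$$

The sequence $n^kf_k$ has profile $u^{2k}$. We claim that if $g_n$ has profile $g$, then $B_{dn}g_n$ has profile $\mathbf Eg(u+\sigma(x)Z/\sqrt d)$.

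Write $B_{dn}(g_n;y)=\mathbf Eg_n(\xi)$, where $\xi$ is the mean of $dn$ independent variables with law $\{p_{j1}(y)\}$. By the Marcinkiewicz–Zygmund inequality,

$$\mathbf E|\sqrt n(\xi-y)|^{2M+1}\le C\qquad(y\in J,\ |y-x|\le1). \tag{4.3}$$

The bound $Cn^k$ is preserved by averaging. Together with (4.3) this gives (4.1) for $B_{dn}g_n$.

For $y=x+u_n/\sqrt n$, Lyapunov's theorem and the continuity of $\sigma^2$ show that $\sqrt n(\xi-x)$ converges in law to $u+\sigma(x)Z/\sqrt d$. By (4.2) and Skorokhod's representation, $g_n(\xi)$ converges in law to $g(u+\sigma(x)Z/\sqrt d)$. The variables $g_n(\xi)$ are uniformly integrable by (4.1) and (4.3). This proves the claim.

Applying the claim once for each letter of $w$, we get

$$n^kB_{w,n}(f_k;x)\to\alpha_kt_w^k,\qquad t_w:=\sum_{i\in w}\frac1{d_i},\quad \alpha_k:=\sigma^{2k}(x)\,\mathbf EZ^{2k}>0.$$

The $t_w$ are positive and take at most $M$ values. Choose a polynomial $\sum_{k=0}^M\pi_kt^k$ with $\pi_0=1$ that vanishes at all of them. Since the $\gamma_w(n)$ are bounded,

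$$\sum_{k=0}^M\frac{\pi_k}{\alpha_k}\,n^k\big(T_n(f_k;x)-f_k(x)\big)\to-1.$$

So one of the $f_k$ has the asserted property.

(ii) Put $K:=2M$. Let $U$ be a sum of $K+1$ independent variables, uniform on $[-\frac12,\frac12]$, and let $\psi$ be its density. The Fourier transform of $\psi$ has zeros of order $K+1$ at the nonzero multiples of $2\pi$. Poisson's summation formula therefore gives Schoenberg's identity [13]

$$\sum_jg(j-y)\psi(j-y)=\mathbf Eg(U),\qquad g\in\Pi_K,\ y\in\mathbf R. \tag{4.4}$$

Let $z_0,\dots,z_K$ be the nodes of the Gauss quadrature for the law of $Z$, and consider the system

$$\sum_{i=0}^K\omega_i\,\mathbf E(z_i+U/\sigma)^k=\mathbf EZ^k,\qquad0\le k\le K.$$

As $\sigma\to\infty$ it tends to a Vandermonde system, whose solution consists of the positive Gauss weights. Fix $\sigma$ so large that all $\omega_i>0$, and define

$$p_{j1}(x):=\sum_i\omega_i\,\psi(j-x-\sigma z_i).$$

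By (4.4), $\sum_j(j-x)^kp_{j1}(x)=\mathbf E(\sigma Z)^k$ for $0\le k\le K$. The support lies within a fixed distance of $x$ and contains two consecutive integers. So this is a lattice distribution of the required kind. Its cumulants up to order $K$ are Gaussian, and hence $B_n=\exp(\sigma^2D^2/(2n))$ on $\Pi_K$.

Take $d_i:=2^{r-i}$ and $H:=\exp(\sigma^2D^2/(2^rn))$, so that $B_{d_in}=H^{2^{i-1}}$ on $\Pi_K$. For $1\le\nu\le M$, the binary digits of $\nu$ give a word $w(\nu)$ with $B_{w(\nu),n}=H^\nu$ on $\Pi_K$. Put

$$T_n:=\sum_{\nu=1}^M(-1)^{\nu-1}\binom M\nu B_{w(\nu),n}.$$

As $M$ is odd, on $\Pi_K$ we have

$$T_n-I=(H-I)^M=\Big(\frac{\sigma^2}{2^rn}\Big)^MD^{2M}.$$

Finally, $B_n((\cdot-x)^{2k};x)=O(n^{-k})$ uniformly on $\mathbf R$ by the Marcinkiewicz–Zygmund inequality. Minkowski's inequality extends this to each $B_{w,n}$, and Lemma 1 gives the assertion. ∎

In the proof of (i), $M$ can be replaced by the number of values $t_w$ that actually occur in $T_n$. So, under the moment condition, order $m$ requires at least $m$ products.

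## 5. MSE for the associated density estimators

We return to the classical cases. Let $\hat F_N$ be the empirical distribution function of iid observations $\xi_1,\dots,\xi_N$ with density $f$ on $J$ and distribution function $F$. We estimate $f(x)$ by

$$\hat f_{N,n}(x):=\frac d{dx}T_n(\hat F_N;x). \tag{5.1}$$

For Szász operators and $T_n=D_{r,n}$ this is the estimator (4.1) of [5]. For a single Bernstein operator it is Vitale's estimator [15].

**Theorem 5.** *In the classical cases, suppose that $T_n$ has property $(V_m)$ with $m\ge1$. Let $f\in C_{2m}(J)$ have polynomial growth, and let $x$ be an interior point of $J$ with $f(x)>0$. Then, as $n\to\infty$,*

$$\mathbf E\big(\hat f_{N,n}(x)-f(x)\big)^2=\frac{\big((RF)'(x)\big)^2+o(1)}{n^{2m}}+\frac{v_n}N,$$

*where $C_1\sqrt n\le v_n\le C_2\sqrt n$ for large $n$, with constants $C_1,C_2>0$. Neither $v_n$ nor the $o$-term depends on $N$.*

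**Proof.** From $p_{jn}'=n(p_{j-1,n+c}-p_{j,n+c})$ we get $(B_nF)'=K_nf$, where

$$K_n(f;x):=n\sum_jp_{j,n+c}(x)\int_{j/n}^{(j+1)/n}f(y)\,dy.$$

Define $K_{w,n}$ as in (0.3). Then $(B_{w,n}F)'=K_{w,n}f$, and $K_{w,n}(\,\cdot\,;x)$ is integration against a probability density $\kappa_{w,n}$. If $w$ consists of a possibly empty word $w'$ followed by the letter $i$, and $\nu:=d_in$, then

$$\kappa_{w,n}(y)=K_{w',n}(\nu\,p_{j,\nu+c};x),\qquad \frac j\nu<y\le\frac{j+1}\nu. \tag{5.2}$$

With $\kappa_n:=\sum_w\gamma_w(n)\kappa_{w,n}$ we have $\hat f_{N,n}(x)=N^{-1}\sum_i\kappa_n(\xi_i)$.

For the bias, apply (1.2) to $(\cdot-x)^{2k+1}/(2k+1)$, $k\ge1$, and differentiate at $x$. Only $l=2k$ and $l=2k+1$ contribute. Thus, uniformly on compact sets,

$$K_{w,n}((\cdot-x)^{2k};x)=O(n^{-k}). \tag{5.3}$$

By Lemma 1 we may replace $f$ by its Taylor polynomial of degree $2m$ at $x$, with error $o(n^{-m})$. Applying $(V_m)$ to the corresponding Taylor polynomial of $F$ gives

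$$\mathbf E\hat f_{N,n}(x)-f(x)=n^{-m}\big((RF)'(x)+o(1)\big).$$

The variance equals $v_n/N$, where $v_n=\int\kappa_n^2f-(\int\kappa_nf)^2$, and the second term is bounded.

For the upper bound, let $U$ be a compact neighbourhood of $x$ in the interior of $J$. For $z\in U$, the characteristic function of $\{p_{j1}(z)\}$ has modulus at most $e^{-\alpha t^2}$ on $[-\pi,\pi]$, with some $\alpha>0$. Fourier inversion gives $\nu p_{j,\nu+c}\le C\sqrt n$ on $U$, uniformly in $j$. Outside $U$ we use $\nu p_{j,\nu+c}\le\nu$; by (5.3), the complement of $U$ has mass $O(1/n)$ under $K_{w',n}(\,\cdot\,;x)$. So (5.2) yields $\kappa_{w,n}\le C\sqrt n$, and

$$\int\kappa_{w,n}^2f\le C\sqrt n\,K_{w,n}(f;x)=O(\sqrt n).$$

Hence $v_n=O(\sqrt n)$.

For the lower bound, $(V_m)$ gives $\int\kappa_n=\sum_w\gamma_w(n)\to1$, and (5.3) gives $\int|\kappa_n(y)|(y-x)^2dy=O(1/n)$. So for a fixed large $A$ and all large $n$, the integral of $\kappa_n$ over $|y-x|\le A/\sqrt n$ is at least $1/2$. By Cauchy's inequality, the integral of $\kappa_n^2$ over this interval is at least $\sqrt n/(8A)$. Since $f\ge f(x)/2$ there for large $n$, the lower bound follows. ∎

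For the combinations of Theorem 3, the choice $n\sim N^{2/(4m+1)}$ gives a mean square error

$$O\big(N^{-4m/(4m+1)}\big),\qquad m=2^{(r-1)/2}+1,$$

provided $f\in C_{2m}(J)$ is as in Theorem 5. This is the usual rate of a kernel estimator of order $2m$. The construction of [5] reaches it with $m$ iterations, whereas here the depth is at most $2\log_2(m-1)+1$.

By contrast, take Bernstein or Baskakov operators with constant coefficients of sum $1$. Theorem 1 gives $(V_m)$ with $1\le m\le r$ and $R\ne0$. As $R$ annihilates constants, $f\mapsto(RF)'$ is a nonzero differential operator. For $f$ and $x$ as in Theorem 5 with $(RF)'(x)\ne0$, the mean square error is then at least a positive multiple of $N^{-4r/(4r+1)}$ for every choice $n=n(N)\to\infty$.

One gap remains. For the classical operators with bounded coefficients, Theorems 3 and 4 determine the least rank for order $m$ only up to an asymptotic factor $2$. We do not know whether their best order is $2^{r-o(r)}$.
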